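# Unbiased estimation for dropped subpopulations in multi-stage adaptive enrichment designs

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive enrichment trial stops recruiting from subpopulations that look unpromising, but it must often report the treatment effects in those subpopulations and in the overall population. The usual uniformly minimum variance conditional unbiased estimator (UMVCUE) starts from data collected after the selection, which a dropped subpopulation does not supply. We determine when unbiased estimation, conditional on the sequence of interim decisions, is nevertheless possible.

For normal outcomes with known variance, we give a necessary and sufficient condition and the optimal estimator, for any finite number of stages and any rule based on the stage-wise mean differences. When the selection region is a convex polyhedron, the answer depends on one integer $q$, the codimension of a face. An unbiased estimator exists exactly when $q\ge2$, and one of finite variance exists exactly when $q\ge3$.

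We then remove normality. Suppose that stages have size of order $n$ and that $h$ patients per arm and subpopulation, $1\le h\le n$, are kept out of the decisions. Exact distribution-free UMVCUEs then exist. For convex polyhedral selection, under moment conditions and local alternatives, their largest variance has exact order $(nh)^{-1/2}$, $\{1+\log(n/h)\}/n$ or $1/n$, according as $q=1$, $q=2$ or $q\ge3$. For several standard rules, one such patient per arm and subpopulation therefore gives exact unbiasedness at a cost of at most a logarithmic factor in variance.

*Key words*: Adaptive enrichment design; Conditional unbiasedness; Distribution-free estimation; Multi-stage design; Subpopulation selection.

## 1 Introduction

When a treatment may help only some patients, an adaptive enrichment design allows a trial to stop recruiting from subpopulations with poor interim results. The effects in those subpopulations still matter. They are the evidence for withholding the treatment, and they are part of the overall effect. The ENRICH trial (Pradilla et al., 2024), for example, restricted enrolment to patients with lobar haemorrhage, and then reported effects for both haemorrhage locations and for the overall population. Given the interim decision, the conventional estimates of such effects are generally biased.

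The standard remedy goes back to Cohen and Sackrowitz (1989). One takes the final-stage mean, which the selection does not affect, and conditions it on a complete sufficient statistic. Kimani et al. (2015, 2018) did this for particular enrichment rules, and Stallard and Kimani (2018) for the selected treatments in multi-arm multi-stage trials. Li et al. (2026) obtained a single formula for the selected population under a class $\mathcal D$ of two-stage rules. They left multi-stage designs open, and treated unknown variance and non-normal outcomes by approximation.

As Robertson et al. (2023) point out, the final-stage mean is unavailable for a dropped subpopulation. The stage 1 mean can be used in its place (Whitehead et al., 2020), but it gives unbiasedness only on average over the decisions.

In this work, we show that the shape of the selection region decides what can be estimated. To a convex polyhedral region we attach an index $q\in\{1,2,\dots,\infty\}$. For estimating all subpopulation effects, the results are as follows.

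| | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| Normal outcomes, known variance, no extra patients | impossible | possible, with infinite variance | possible, with finite variance |
| Distribution-free, $h\ge1$ extra patients: order of the largest optimal variance | $(nh)^{-1/2}$ | $\{1+\log(n/h)\}/n$ | $1/n$ |

The second row is our main result, Theorem 5. It assumes bounded fourth moments, variances bounded away from zero and local alternatives. It covers discrete outcomes, such as the ENRICH endpoint, and it includes $h=1$. Its lower bounds hold even if the outcomes are known to be normal. The three rules worked out by Li et al. (2026) all have $q\ge2$ whenever the trial continues.

Several ingredients are known.

- The normal formula is an instance of Stein's (1981) integration by parts, applied to the selective likelihood used by Tian and Taylor (2018).
- Non-existence for single-stage selection goes back to Putter and Rubinstein (1968). Kivaranovic and Leeb (2021) found a related boundary singularity in the length of conditional confidence intervals.
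- Chen and Andrews (2023) showed that location-invariant rules leave one additional linear statistic unaffected by selection. They also gave median-unbiased estimators for polyhedral rules.
- The distribution-free estimator and its optimality follow from the arguments of Halmos (1946). Related constructions appear in Pepe et al. (2009) for binary data, and in Shah and Li (2026) for an unconditional target.

To our knowledge, the existence criterion for dropped subpopulations, the moment threshold and the variance rates are new.

## 2 Problem Definition

### 2.1 Setting and notation

The population $\mathcal F$ consists of disjoint subpopulations $\mathcal S_1,\dots,\mathcal S_k$ with known prevalences $p_m$. Outcomes are independent, and identically distributed within each subpopulation and arm. The treatment effects are the mean differences $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_k)$, and $\Delta_{\mathcal F}=\sum_m p_m\Delta_m$.

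Fix one sequence of interim decisions, which we call a *path*. Call $(m,j)$ a *cell* if $\mathcal S_m$ is enrolled in stage $j$ on this path. Every $(m,1)$ is a cell, and there are $d<\infty$ cells. Cell $(m,j)$ has $nw_{mj}$ patients per arm, where $w_{mj}>0$. Put $w_m=\sum_jw_{mj}$.

We also allow $h\ge0$ *held-back* patients per arm in each subpopulation. Their outcomes are observed but are used in no decision. They could, for instance, be patients still in follow-up when their subpopulation is dropped. We regard all outcomes on the path as generated in advance.

### 2.2 Definition of the statistics

Within each cell and each held-back group, match treated and control patients in order of enrolment. Call a matched pair a *unit*, and write $Z$ for its treated outcome minus its control outcome. The matching is only a device for the proofs.

Let $X_{m,j}$ be the mean of $Z$ in cell $(m,j)$, and let $\boldsymbol X\in\mathbb R^d$ collect these means. Let $H_m$ be the mean of $Z$ over the held-back units of $\mathcal S_m$. The pooled means are
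$$\boldsymbol T=(X_1,\dots,X_k)=P\boldsymbol X,\qquad (Px)_m=\sum_j w_{mj}x_{mj}/w_m .$$
Let $\iota:\mathbb R^k\to\mathbb R^d$ be given by $(\iota t)_{mj}=t_m$, so that $P\iota t=t$.

### 2.3 Interim subpopulation selection rule

The path is followed on an event $A=\{\boldsymbol X\in\mathcal R\}$, where $\mathcal R$ is a Borel set of positive Lebesgue measure. Write $\mathbb E_A$ and $\Pr_A$ for expectation and probability given $A$. An estimator $g$ is *conditionally unbiased* for $\theta$ if $g1_A$ is integrable and $\mathbb E[(g-\theta)1_A]=0$ throughout the model.

We call $\mathcal R$ *polyhedral* if $\operatorname{int}\mathcal P\subseteq\mathcal R\subseteq\mathcal P$ for a closed convex polyhedron $\mathcal P$. Ties may thus be resolved in any way. If $\lambda\in\mathbb R^k\setminus\{0\}$ and $\lambda^\top Px$ is bounded above on $\mathcal P$, let $F_\lambda$ be the face of $\mathcal P$ on which it is largest. For $u\in\mathbb R^k\setminus\{0\}$, define the *index*
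$$q(u)=\min\{\operatorname{codim}F_\lambda:\ \lambda^\top u\ne0\},\qquad\min\varnothing=\infty. \tag{1}$$
Let $q_m$ be the index of the $m$th coordinate vector, and let $q=\min_mq_m$.

Informally, the decisions may impose a hard bound on a combination of the final pooled means. The index counts the independent decision boundaries that must be met at once for such a bound to be attained. If $\mathcal S_m$ has a cell that no decision uses, then $F_\lambda$ can exist only when $\lambda_m=0$, and so $q_m=\infty$.

## 3 Examples of subpopulation selection rules

### 3.1 Two-stage rules

**Separate thresholds.** Suppose $\mathcal S_m$ continues exactly when $X_{m,1}$ exceeds a fixed threshold, as in Magnusson and Turnbull (2013). If $\mathcal S_m$ is dropped, its pooled mean $X_{m,1}$ is largest on a facet, so $q_m=1$. A polyhedral futility stop at stage 1 also has $q=1$.

**Nested populations.** The rule of Kimani et al. (2018), called $D_2$ by Li et al. (2026), selects the largest set $[m]=\{1,\dots,m\}$ whose prevalence-weighted stage 1 mean reaches $\Delta_*$. Put $y_l=\sum_{i\le l}p_i(x_{i1}-\Delta_*)$. When $[m]$ is selected with $m<k$,
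$$\mathcal P=\{y_m\ge0,\ y_l\le0\text{ for all }l>m\}.$$
Every constraint involves a continuing subpopulation, so no facet is an $F_\lambda$. For $l>m$, the difference $y_l-y_m$ depends only on the dropped subpopulations, and it is largest exactly when $y_l=y_m=0$. Hence $q_l=2$ for every dropped subpopulation. Enrichment under the rule $D_1$ of Li et al. (2026) is the case $k=2$, $m=1$.

**Dropping one discordant subpopulation.** Suppose $\mathcal S_k$ alone is dropped when $X_{m,1}>\Delta_*$ for all $m<k$ but $\sum_m p_mX_{m,1}\le\Delta_*$. Then $x_{k1}\le\Delta_*$ on $\mathcal P$, with equality only if all $k$ stage 1 means equal $\Delta_*$. Hence $q=k$.

### 3.2 Ranking rules with two or more stages

Under the pick-the-winner rule $D_3$ of Li et al. (2026), every vector of pooled means is attainable. Hence $q=\infty$.

The same holds for the $k$-stage design that drops the subpopulation with the smallest cumulative mean at each interim analysis. To attain pooled means $t$, give each subpopulation a cumulative mean above $\max_mt_m$ at every stage before its last, and the cumulative mean $t_m$ at its last stage.

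## 4 Methodology

### 4.1 Normal outcomes with known variance

In this subsection $h=0$, and outcomes are normal with unrestricted means and a common known variance. The sum of a unit's two outcomes is then independent of their difference. We hold the law of these sums fixed when varying $\boldsymbol\Delta$.

Let $V$ be the diagonal covariance matrix of $\boldsymbol T$, and let $\phi_V$ be the $N(0,V)$ density. The vector $W=\boldsymbol X-\iota\boldsymbol T$ is independent of $\boldsymbol T$ and has a known, nondegenerate, centred normal law on $\ker P$. The design therefore determines the function
$$\pi(t)=\Pr(A\mid\boldsymbol T=t)=\Pr(\iota t+W\in\mathcal R).$$
Fix a target $\beta^\top\boldsymbol\Delta$ with $\beta\ne0$. Put $u=V\beta$, and write $\partial_u$ for differentiation in direction $u$.

**Theorem 1.** *For any selection region, $\beta^\top\boldsymbol\Delta$ has a conditionally unbiased estimator if and only if the distributional derivative $\partial_u\pi$ is a function and $\int|\partial_u\pi(t)|\,\phi_V(t-\boldsymbol\Delta)\,dt<\infty$ for all $\boldsymbol\Delta$. In that case*
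$$\hat\Delta_\beta=\beta^\top\boldsymbol T-\frac{\partial_u\pi(\boldsymbol T)}{\pi(\boldsymbol T)} \tag{2}$$
*is conditionally unbiased. Among such estimators, it minimises the conditional risk for every convex loss and every $\boldsymbol\Delta$.*

We call (2) the UMVCUE even when its variance is infinite, since it still minimises, for example, the mean absolute error.

**Theorem 2.** *Let the selection region be polyhedral.*

*(i) If $1\le\alpha<q(u)$, then (2) exists and has a finite conditional moment of order $\alpha$ at every $\boldsymbol\Delta$.*

*(ii) If $q(u)<\infty$, every estimator with a finite conditional moment of order $q(u)$ at some parameter value has unbounded conditional bias.*

*In particular, a conditionally unbiased estimator exists if and only if $q(u)\ge2$. One with finite variance exists if and only if $q(u)\ge3$.*

The proofs are in Appendices A.2 and A.3.

Now consider the two-stage setting of Li et al. (2026), where enrolment is proportional to prevalence. Let $X_{\mathcal E,1}$ and $X_{\mathcal E}$ be the stage 1 and pooled mean differences in the selected population $\mathcal S_{\mathcal E}$. A rule in class $\mathcal D$ selects $\mathcal E\neq\varnothing$ when $L<X_{\mathcal E,1}<U$, where $L$ and $U$ are functions of the stage 1 means of the dropped subpopulations. Let $v_{\mathcal E}^2=\operatorname{Var}X_{\mathcal E}$ and $v_{m,1}^2=\operatorname{Var}X_{m,1}$. Let $r_{\mathcal E}$ be the ratio of the stage 1 to the stage 2 sample size in $\mathcal S_{\mathcal E}$, and put
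$$z_L=\sqrt{r_{\mathcal E}}\,(L-X_{\mathcal E})/v_{\mathcal E},\qquad z_U=\sqrt{r_{\mathcal E}}\,(U-X_{\mathcal E})/v_{\mathcal E}.$$

**Corollary 3.** *Suppose each of $L$ and $U$ is Lipschitz or identically infinite. Then every $\Delta_m$ has a UMVCUE, namely*
$$\hat\Delta_m=X_m+v_{\mathcal E}\sqrt{r_{\mathcal E}}\;\frac{\phi(z_U)-\phi(z_L)}{\Phi(z_U)-\Phi(z_L)},\qquad m\in\mathcal E, \tag{3}$$
$$\hat\Delta_m=X_{m,1}-\frac{v_{m,1}^2\sqrt{r_{\mathcal E}}}{v_{\mathcal E}}\;\frac{\phi(z_U)\,\partial_mU-\phi(z_L)\,\partial_mL}{\Phi(z_U)-\Phi(z_L)},\qquad m\notin\mathcal E. \tag{4}$$
*Here $\partial_m$ is the derivative in $x_{m1}$, and an infinite threshold contributes zero to each numerator. The UMVCUE of $\Delta_{\mathcal F}$ is $\sum_mp_m\hat\Delta_m$.*

*Proof.* Given $\boldsymbol T$, we have $X_{\mathcal E,1}\sim N(X_{\mathcal E},v_{\mathcal E}^2/r_{\mathcal E})$. Thus $\pi=\{\Phi(z_U)-\Phi(z_L)\}_+$, which is Lipschitz, and Theorem 1 applies. Now differentiate, using $V_{mm}\,\partial X_{\mathcal E}/\partial X_m=v_{\mathcal E}^2$ for $m\in\mathcal E$. Formula (2) is linear in $\beta$. ∎

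Averaging (3) over $\mathcal E$ with prevalence weights recovers Theorem 1 of Li et al. (2026). Their Theorem 2 and Corollary 3 concern a proper part of the selected population, and the minimum variance claim there needs correction. When $D_1$ continues with $\mathcal F$, their estimator of $\Delta_1$ varies with $X_{2,1}$ at fixed $\boldsymbol T$. It is conditionally unbiased, but (3) is its conditional expectation given $\boldsymbol T$ and has strictly smaller variance.

### 4.2 Distribution-free estimation

The *distribution-free model* allows any $2k$ outcome distributions with finite fourth moments. Let $O$ be the $2k$ unordered samples. Consider all permutations that move patients among the stages and the held-back group, while preserving subpopulation and arm. For $h\ge1$, define
$$\tilde\Delta_m=\mathbb E_A[H_m\mid O]. \tag{5}$$
This is the average of $H_m$ over those permutations that reproduce the path.

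**Proposition 4.** *Consider the distribution-free model and any selection region.*

*(i) If $h\ge1$, then $\tilde\Delta_m$ is the UMVCUE of $\Delta_m$.*

*(ii) Suppose $h=0$, $\mathcal S_m$ is enrolled only in stage 1, and $\Pr(A)$ depends on its treated outcome distribution. Then $\Delta_m$ has no conditionally unbiased estimator.*

*Proof.* (i) Since $H_m$ is independent of $A$, (5) is conditionally unbiased. Let $g$ be another conditionally unbiased estimator, and average $(g-H_m)1_A$ over all the permutations. Under finitely supported distributions, the mean of this average is a polynomial that is homogeneous in each probability vector and vanishes identically. Its coefficients are positive multiples of the values of the average, so the average is zero. Thus $\mathbb E_A[g\mid O]=\tilde\Delta_m$, and Jensen's inequality gives optimality.

(ii) Suppose $g$ is conditionally unbiased. Fix the other outcome distributions, and let $f(z)$ be the probability of $A$ when the $N$ treated outcomes in $\mathcal S_m$ sum to $z$. Let these outcomes equal $x+y$ with probability $\theta$ and $x$ otherwise, where $y\neq0$.

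Both $\Pr(A)$ and $\mathbb E[g1_A]=\Delta_m\Pr(A)$ are polynomials in $\theta$ of degree at most $N$, while $\Delta_m$ has degree one. So the coefficient of $\theta^N$ in $\Pr(A)$ vanishes:
$$\sum_{i=0}^N(-1)^{N-i}\binom Ni f(Nx+iy)=0 .$$
Hence $f$ is a polynomial along every arithmetic progression. Being bounded, it is constant, which contradicts the hypothesis. ∎

Proposition 4 says nothing about precision. For $h=1$, the starting estimator $H_m$ has variance of constant order, however large the trial. The next theorem determines how much the averaging gains.

We let $n$ grow while the rule stays fixed on the scale of the standard errors:
$$A=\{\xi\in\mathcal R\},\qquad \xi=\sqrt n\,(\boldsymbol X-\iota\boldsymbol\Delta^\circ). \tag{6}$$
Here $\mathcal R$, the reference value $\boldsymbol\Delta^\circ$ and the $w_{mj}$ are fixed. Every rule in Section 3 has this form, and the rescaling does not change the indices. Define
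$$\rho_1=\sqrt{n/h},\qquad\rho_2=1+\log(n/h),\qquad\rho_q=1\quad(3\le q\le\infty).$$

**Theorem 5.** *Let $\mathcal R$ in (6) be polyhedral, and let $1\le h\le n$. Suppose that $\operatorname{Var}Z\ge1/K$ and $\mathbb E|Z-\mathbb EZ|^4\le K$ in each subpopulation. There are positive constants $c,C,n_0$, depending only on $\mathcal P$, the $w_{mj}$ and $K$, with the following properties.*

*(i) For every $m$ and every $\boldsymbol\Delta$,*
$$\mathbb E[(\tilde\Delta_m-\Delta_m)^21_A]\le C\rho_q/n .$$

*(ii) If $n\ge n_0$ and $\sqrt n\,|\boldsymbol\Delta-\boldsymbol\Delta^\circ|\le K$, then $\Pr(A)\ge c$, and every conditionally unbiased estimator $g$ of $\Delta_m$ satisfies*
$$\operatorname{Var}(g\mid A)\ge c\rho_{q_m}/n .$$
*For normal or Bernoulli outcomes, it suffices that $g$ be conditionally unbiased in the known-variance normal model or the Bernoulli model, respectively.*

*Under the conditions of (ii), $\max_m\operatorname{Var}(\tilde\Delta_m\mid A)$ therefore has exact order $\rho_q/n$.*

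The full proof is in Appendices A.4 and A.5. It has four steps.

1. Exchanging a held-back unit with another unit changes the path only if $\xi$ is within about $n^{-1/2}$ of a decision boundary.
2. Further exchanges leave $O$ unchanged and move $\xi$ away from that boundary. If there is room to move a distance $\ell$, the boundary layer has conditional probability at most about $n^{-1/2}/\ell$.
3. Room is scarce only near a face $F_\lambda$. Summing the resulting terms $\ell^{q-2}$ over dyadic $\ell$ between $\sqrt{h/n}$ and 1 gives $\rho_q$.
4. A covariance inequality, with a test function that is large near $F_\lambda$, gives the lower bound.

For the rules in Section 3, every dropped subpopulation has $q_m=q$ when the trial continues, so the order is exact for each of them. With $h=1$, it is $n^{-1/2}$ for separate thresholds, $n^{-1}\log n$ for $D_1$ and $D_2$, and $n^{-1}$ for the ranking rules. The upper bound extends to $\Delta_{\mathcal F}$ by linearity.

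To compute (5), one may average $H_m$ over $n$ independent uniform draws from the permutations that reproduce the path. This keeps exact unbiasedness and adds at most $\operatorname{Var}(H_m)/n$ to the conditional variance.

## 5 Worked Example

We use the simplified ENRICH design of Li et al. (2026). It has rule $D_1$, stages of 200 and 100 patients, $p_1=p_2=0.5$, outcome standard deviation $0.36$ and $\Delta_*=0.025$.

With their data the trial continues with $\mathcal F$, and (3) subtracts $0.015$ from both pooled means. To illustrate enrichment, take instead the hypothetical values $x_{1,1}=0.113$, $x_{2,1}=-0.073$ and $x_{1,2}=0.141$. Then $\mathcal S_2$ is dropped, with $L=0.025$, $U=0.123$, $\partial_2U=-1$, $z_L=-2.003$ and $z_U=-0.079$.

| Decision | Method | $\Delta_{\mathcal F}$ | $\Delta_1$ | $\Delta_2$ |
|---|---|---|---|---|
| Continue with $\mathcal F$ | Maximum likelihood | 0.057 | 0.127 | −0.013 |
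| | Li et al. (2026) | 0.042 | 0.124 | −0.031 |
| | Corollary 3 | 0.042 | 0.112 | −0.028 |
| Enrich to $\mathcal S_1$ | Maximum likelihood | 0.027 | 0.127 | −0.073 |
| | Li et al. (2026) | not available | 0.166 | not available |
| | Corollary 3 | 0.092 | 0.166 | 0.018 |

After enrichment, the corrections in this example are upward, because the decision required a low overall mean. The denominator of (4) tends to zero as $x_{2,1}$ approaches $\Delta_*$. This is the source of the infinite variance in Theorem 2. With a held-back patient in each arm and subpopulation, one could use (5), whose variance is finite.

## 6 Discussion

Conditionally unbiased estimation does not always require substantial recruitment after the selection. For polyhedral rules, the index can be computed at the design stage, and it shows how many patients must be kept out of the decisions. Under the conditions of Theorem 5, one per arm and subpopulation gives the usual variance order when $q\ge3$, and loses a logarithmic factor when $q=2$. When $q=1$, the loss is of order $\sqrt{n/h}$ for every unbiased method.

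The results have limits.

- The rules depend on the data only through the stage-wise mean differences, and Theorems 2 and 5 require a convex polyhedral region.
- Optimality and the lower bounds are conditional on the whole path. Estimators that are unbiased on each path stay unbiased given the final selection alone, but we make no optimality claim there.
- If the $q_m$ differ, Theorem 5 need not give the exact order for a subpopulation with $q_m>q$.
- The constants are not evaluated, so the choice of $h$ for a particular trial would require simulation.

## A Appendix

The positive constants $c$ and $C$ may change from line to line. We use three standard results.

- **Hoffman's bound** (Hoffman, 1952). The distance from a point to a non-empty set $\{y:My\ge b\}$ is at most $C$ times the largest violation of these inequalities at that point. The constant depends only on $M$.
- **Prékopa's theorem** (Prékopa, 1973). Marginals of log-concave functions are log-concave.
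- **The Berry–Esseen theorem.** For independent $Y_i$, the distribution function of $\sum Y_i$ differs from the normal one with the same mean and variance by at most $\sum\mathbb E|Y_i-\mathbb EY_i|^3/(\sum\operatorname{Var}Y_i)^{3/2}$.

### A.1 Geometry of the selection region

Write $\mathcal P$ as a finite, irredundant intersection of sets $\{s\ge0\}$. We call these affine functions $s$ the *slacks*. Define
$$\gamma_\lambda(x)=\max_{y\in\mathcal P}\lambda^\top Py-\lambda^\top Px,\qquad \delta(x)=\min\Big\{1,\ \sup_{v\in\ker P}\min_s s(x+v)\Big\}.$$
Both depend on $x$ only through $Px$. The *depth* $\delta$ measures how far into $\mathcal P$ one can move without changing the pooled means.

**Lemma 6.** *In (a) and (b), let $F_\lambda$ have codimension $r$.*

*(a) Every $x\in\mathcal P$ is within $C\gamma_\lambda(x)$ of $F_\lambda$.*

*(b) For $0<\ell\le1$, the set $\{x\in\operatorname{int}\mathcal P:\gamma_\lambda(x)\le\ell\}$ contains at least $c\ell^{r-d}$ disjoint axis-parallel cubes of side $c\ell$, all lying in a fixed bounded set.*

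*(c) There is $\ell_0\in(0,1)$ such that every $x\in\mathcal P$ with $\delta(x)\le\ell<\ell_0$ is within $C\ell$ of some face $F_\lambda$.*

*Proof.* Part (a) is Hoffman's bound.

For (b), fix a closed cube $Q_0\subset\operatorname{int}\mathcal P$ and put $\varepsilon=c\ell\le1/2$. For $y\in F_\lambda$, the cube $(1-\varepsilon)y+\varepsilon Q_0$ lies in $\operatorname{int}\mathcal P$, and $\gamma_\lambda\le\ell$ on it if $c$ is small. Let $y$ range over a maximal $C\varepsilon$-separated subset of a bounded, relatively open piece of $F_\lambda$. This gives the required disjoint cubes.

For (c), suppose $\delta(x)<1$. Consider the polytope of probability vectors $(y_s)$ for which $\sum_sy_ss$ is constant along $\ker P$. By linear programming duality, $\delta(x)=\sum_sy_ss(x)$ for one of its finitely many vertices.

Each such function has the form $\kappa-\lambda^\top Px$. It is non-negative on $\mathcal P$, is positive on the interior, and attains its minimum on $\mathcal P$. Choose $\ell_0$ below all the positive minima. If $\delta(x)<\ell_0$, the relevant function has minimum zero. Then $\lambda\neq0$ and the function is $\gamma_\lambda$, so (a) applies. ∎

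### A.2 Proof of Theorem 1

Given $A$, the statistic $\boldsymbol T$ is sufficient for $\boldsymbol\Delta$, with density proportional to $\pi(t)\phi_V(t-\boldsymbol\Delta)$.

Let $g$ be conditionally unbiased. Put $g_0(\boldsymbol T)=\mathbb E_A[g\mid\boldsymbol T]$ and $f=\pi\phi_V$. With $z=V^{-1}\boldsymbol\Delta$, unbiasedness reads
$$\int g_0(t)f(t)e^{z^\top t}\,dt=u^\top z\int f(t)e^{z^\top t}\,dt,\qquad z\in\mathbb R^k .$$
Both integrals converge absolutely, so both sides extend to entire functions. Taking $z$ imaginary and inverting the Fourier transform gives $g_0f=-\partial_uf$ as distributions. Since $\partial_u\phi_V(t)=-\beta^\top t\,\phi_V(t)$, this says that
$$\partial_u\pi=(\beta^\top t-g_0)\,\pi .$$
The stated condition is therefore necessary, and $g_0$ equals (2). Jensen's inequality gives the optimality.

Conversely, suppose the condition holds. Then $\pi$ has a version that is locally absolutely continuous on almost every line parallel to $u$. Hence $\partial_u\pi=0$ almost everywhere on $\{\pi=0\}$, and
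$$\{\hat\Delta_\beta(t)-\beta^\top\boldsymbol\Delta\}\,\pi(t)\phi_V(t-\boldsymbol\Delta)=-\partial_u\{\pi(t)\phi_V(t-\boldsymbol\Delta)\}.$$
The right side is an integrable weak derivative of an integrable function, so its integral is zero. ∎

### A.3 Proof of Theorem 2

Constants here may depend on $\boldsymbol\Delta$. If $F_\lambda$ has codimension $r$, Lemma 6(a) and (b) give, for each $a\ge0$,
$$\mathbb E_A\big[(1+|\boldsymbol T|)^a1\{\gamma_\lambda\le\ell\}\big]\le C\ell^r\quad(\ell>0),\qquad \Pr\nolimits_A(\gamma_\lambda\le\ell)\ge c\ell^r\quad(0<\ell\le1). \tag{7}$$

**Part (i).** The function $\pi$ vanishes outside the polyhedron $P\mathcal P$ and is positive on its interior $\Omega$. By Prékopa's theorem it is log-concave on $\Omega$, and hence locally Lipschitz there. For $t\in\Omega$, let $\zeta(t)$ be the largest $\zeta\le1$ with $t\pm\zeta u\in P\mathcal P$.

Let $J_t=\{w\in\ker P:\iota t+w\in\mathcal P\}$, and let $\|\cdot\|$ be the Euclidean norm in which $W$ is standard normal. By Hoffman's bound, there is $y\in J_{t+\zeta u}$ with $\|y\|\le C(1+|t|)$. For $0<\varepsilon<1$, convexity gives
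$$J_{t+\varepsilon\zeta u}\supseteq(1-\varepsilon)J_t+\varepsilon y,\qquad\|(1-\varepsilon)w+\varepsilon y\|^2\le\|w\|^2+\varepsilon\|y\|^2 .$$
It follows that $\pi(t+\varepsilon\zeta u)\ge(1-\varepsilon)^{d-k}e^{-\varepsilon\|y\|^2/2}\pi(t)$. The same argument applies to $-u$. Letting $\varepsilon\downarrow0$, we obtain
$$|\partial_u\log\pi(t)|\le C(1+|t|^2)/\zeta(t)\quad\text{almost everywhere on }\Omega. \tag{8}$$

Also $1/\zeta\le1+C\sum_\lambda1/\gamma_\lambda$, where $\lambda$ runs over the outer normals of those facets of $P\mathcal P$ with $\lambda^\top u\ne0$. Each corresponding $F_\lambda$ has codimension at least $q(u)$. By (7), the right side of (8) has finite conditional moments of every order $\alpha<q(u)$.

It remains to exclude a jump of $\pi$ at the boundary of $\Omega$. Take $\alpha=1$ and apply Fubini's theorem. On almost every line parallel to $u$, both $|\partial_u\pi|$ and $\pi/\zeta$ are integrable up to each finite endpoint of the line's intersection with $\Omega$. The first fact gives $\pi$ a limit at that endpoint, and the second forces the limit to be zero. The pointwise derivative is therefore the distributional derivative, and Theorem 1 applies.

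**Part (ii).** Choose $\lambda$ attaining $r=q(u)$, and suppose $\mathbb E_A|g|^r<\infty$ at $\boldsymbol\Delta$. For $z\ge1$, the conditional mean of $g$ at $\boldsymbol\Delta+zV\lambda$ is
$$\mathbb E_A[ge^{-z\gamma_\lambda}]\big/\mathbb E_A[e^{-z\gamma_\lambda}],$$
where the expectations are taken at $\boldsymbol\Delta$. By (7), the denominator lies between $cz^{-r}$ and $Cz^{-r}$.

Given $\varepsilon>0$, write $g=g_1+g_2$ with $g_1$ bounded and $\mathbb E_A|g_2|^r\le\varepsilon^r$. Hölder's inequality gives $\mathbb E_A[|g_2|e^{-z\gamma_\lambda}]\le C\varepsilon z^{1-r}$. So the conditional mean is at most $\sup|g_1|+C\varepsilon z$ in absolute value, and is therefore $o(z)$. The target is $\beta^\top\boldsymbol\Delta+z\lambda^\top u$ with $\lambda^\top u\neq0$, so the bias is unbounded. ∎

### A.4 Proof of Theorem 5(i)

We may assume that $\Pr(A)>0$. We may also assume that $n$ is large, because $\operatorname{Var}(\tilde\Delta_m\mid A)\le\operatorname{Var}H_m\le C$. Put $\eta=\sqrt{h/n}$, and write $\|Y\|_A^2=\mathbb E[Y^21_A]$. We first need two probability estimates.

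**Lemma 7.** *Reserve any $\lfloor nw_{mj}/2\rfloor$ units in each cell, and condition on all other units.*

*(a) Any $r$ fixed, linearly independent linear forms in $\xi$ fall in given intervals of lengths $\ell_1,\dots,\ell_r\ge n^{-1/2}$ with probability at most $C\ell_1\cdots\ell_r$.*

*(b) Let $r=\min(q,3)$. For every slack $s$, every $\tau\ge n^{-1/2}$ and every $\ell\in[n^{-1/2},1]$, the event $\{\xi\in\mathcal P,\ s(\xi)\le\tau,\ \delta(\xi)\le\ell\}$ has probability at most $C\tau\ell^{r-1}$.*

*Proof.* (a) The coordinates of $\xi$ are independent. By Berry–Esseen, each falls in a given interval of length $n^{-1/2}$ with probability at most $Cn^{-1/2}$. Choose $r$ coordinates on which the forms are invertible, and condition on the others. The resulting parallelepiped is covered by $Cn^{r/2}\ell_1\cdots\ell_r$ cubes of side $n^{-1/2}$.

(b) If $\ell\ge\ell_0$, apply (a) to $s$ alone. Otherwise, by Lemma 6(c), $\xi$ is within $C\ell$ of one of finitely many faces of codimension at least $r$. For each such face, choose $r-1$ normals that, together with the gradient of $s$, are linearly independent. Then apply (a). ∎

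**Lemma 8.** *Given $M,\Lambda\ge1$, there are $c_0,b_0,C_1>0$ with the following property. Let $R=\sum_{\nu=1}^N\epsilon_\nu a_\nu$, where the $\epsilon_\nu$ are independent uniform signs, $0\le a_\nu\le M$ and $\sum a_\nu^2\ge N/M$. If $|x|\le c_0N$, and $I,I'$ are intervals of length $b_0$ contained in $[x-\Lambda\sqrt N,x+\Lambda\sqrt N]$, then*
$$\Pr(R\in I)\le C_1e^{C_1|x|/\sqrt N}\Pr(R\in I').$$

*Proof.* Tilt the law by $e^{\theta R}$. The signs remain independent. For $|\theta|\le1$, the tilted variance is $\sum a_\nu^2\operatorname{sech}^2(\theta a_\nu)$, which lies in $[c_0N,M^2N]$ with $c_0=\operatorname{sech}^2(M)/M$. This variance is the derivative of the tilted mean, so some $\theta$ with $|\theta|\le|x|/(c_0N)$ makes the mean equal to $x$.

By Berry–Esseen, each interval has tilted probability between $(cb_0-C)/\sqrt N$ and $C(b_0+1)/\sqrt N$, with $c$ and $C$ independent of $b_0$. Choose $b_0$ so large that $cb_0-C\ge1$. Over the two intervals, the tilting factor varies by a factor of at most $e^{2\Lambda\sqrt N|\theta|}$. ∎

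**Step 1: reduction to a boundary layer.** Let $\mathcal O$ be the $\sigma$-field generated by the unordered collection of units in each subpopulation. It contains $\sigma(O)$. Let unit $0$ be a held-back unit of $\mathcal S_m$, and let $\bar Z$ be the mean over all units of $\mathcal S_m$. By symmetry, $\mathbb E_A[H_m\mid\mathcal O]=\mathbb E_A[Z_0\mid\mathcal O]$. Jensen's inequality and the triangle inequality give
$$\|\tilde\Delta_m-\Delta_m\|_A\le\|\bar Z-\Delta_m\|_A+\max_i\big\|\mathbb E_A[Z_0-Z_i\mid\mathcal O]\big\|_A,$$
where $i$ runs over the units of $\mathcal S_m$. The first term is at most $Cn^{-1/2}$.

Fix $i$. Let $A^i$ be the event that the path is followed after units $0$ and $i$ are exchanged. The variable $(Z_0-Z_i)1_{A\cap A^i}$ changes sign under this exchange, so its mean given $\mathcal O$ is zero.

Put $\tau=C_0(1+|Z_0-Z_i|)/\sqrt n$, where $C_0\ge1$ is so large that the exchange alters each slack by at most $\tau$. Note that $\mathbb E\tau^4\le C/n^2$. On $A\setminus A^i$, some slack is at most $\tau$, and always $|Z_0-Z_i|\le\sqrt n\,\tau$. It therefore suffices to fix a slack $s$, put $B=A\cap\{s(\xi)\le\tau\}$, and prove that
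$$\big\|\mathbb E_A[\tau1_B\mid\mathcal O]\big\|_A^2\le C\rho_q/n^2. \tag{9}$$

**Step 2: exchanges that leave $\mathcal O$ unchanged.** Choose the reserves of Lemma 7 so that they avoid unit $i$. We use two schemes, separately. Each consists of $e$ lists of $N$ *couples* of units. Within a scheme, the coupled units are distinct, unreserved, and different from $0$ and $i$.

- *Scheme I*, used only when $q\ge2$. Take $N=\lfloor cn\rfloor$. Each cell after stage 1 has one list, which couples its units with stage 1 units of the same subpopulation. Put $\ell=\delta(\xi)$.
- *Scheme II*. Take $N=\lfloor ch\rfloor$. Each cell has one list, which couples its units with held-back units of the same subpopulation. Put $\ell=\eta$.

For small $c$ these lists exist, provided in Scheme II that $h$ exceeds a constant $h_0$. For $h\le h_0$, Scheme II has no couples.

**Lemma 9.** *For each scheme there is a variable $\omega\ge1$, depending only on the coupled units, such that $\mathbb E\omega\le C$ and the following holds. If $B'=B\cap\{\delta(\xi)\in J\}$ for an interval $J$, and $\ell>0$ on $B'$, then*
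$$\big\|\mathbb E_A[\tau1_{B'}\mid\mathcal O]\big\|_A^2\le C\,\mathbb E[\tau^3\omega1_{B'}/\ell]. \tag{10}$$

*Proof.* In Scheme II with $h\le h_0$, take $\omega=1$. The left side is at most $\mathbb E[\tau^21_{B'}]$, and $\tau/\eta\ge h_0^{-1/2}$. We now exclude this case.

*Conditioning.* For a couple with values $Z,Z'$, let $a=|Z-Z'|/2$ if this is at most $M$, and let $a=0$ otherwise. The moment assumptions give $\mathbb Ea^2\ge1/(2K)-K/M^2$. Fix $M\geq 1$ so large that $\mathbb Ea^2\ge2/M$.

Let $\mathcal G$ reveal all outcomes except the order within each couple that has $a>0$. Then $\mathcal O\subseteq\mathcal G$, and
$$\xi=\xi_0+n^{-1/2}\sum_{f=1}^eR_fv_f ,$$
where $\xi_0$ is $\mathcal G$-measurable. Given $\mathcal G$, the $R_f$ are independent signed sums $\sum_\nu\epsilon_\nu a_\nu$, one for each list. The fixed vectors $v_f$ form a basis of $\ker P$ in Scheme I and of $\mathbb R^d$ in Scheme II. In particular, $\tau$ and $\ell$ are $\mathcal G$-measurable.

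By Jensen's inequality, the left side of (10) is at most $\mathbb E[\tau^2\Pr(B'\mid\mathcal G)^2/\Pr(A\mid\mathcal G)]$, with $0/0=0$. So it is enough to show that, on $\{\ell>0\}$,
$$\Pr(B'\mid\mathcal G)^2\le C\,(\tau/\ell)\,\Pr(A\mid\mathcal G)\,\mathbb E[\omega1_{B'}\mid\mathcal G]. \tag{11}$$

*Geometry.* Work in the space of $R=(R_f)\in\mathbb R^e$, and put $b=\sqrt n\,\ell\le C\sqrt N$. We use two facts.

First, $B$ lies in a slab of width at most $C\sqrt n\,\tau$. This holds because $s$ is not constant along the span of the $v_f$. In Scheme I, constancy would make the facet $\mathcal P\cap\{s=0\}$ a face $F_\lambda$, contrary to $q\ge2$.

Second, each point that maps into $\mathcal P$ is within $Cb$ of a cube of side $cb$ that maps into $\operatorname{int}\mathcal P$. Indeed, the affine space $\xi_0+\operatorname{span}(v_f)$ contains a point whose slacks are all at least $c\ell$. In Scheme I this follows from the definition of $\delta$, and in Scheme II from $\operatorname{int}\mathcal P\neq\varnothing$ and $\eta\le1$. By Hoffman's bound, there is such a point within $C\ell$ of any point of $\mathcal P$ in that space.

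Fix $\Lambda$ large enough, in terms of these geometric constants, for the comparisons below. Take $c_0$ and $b_0$ from Lemma 8.

*The weight.* Call an outcome *regular* if $\sum_\nu a_\nu^2\ge N/M$ in every list and $|R|\le c_0N$. Put $\omega=\exp(C_2|R|/\sqrt N)$ on regular outcomes and $\omega=\sqrt N$ otherwise, where $C_2$ is a large constant. By Hoeffding's inequality, $R/\sqrt N$ has uniformly sub-Gaussian tails, and irregular outcomes have probability at most $Ce^{-cN}$. Thus $\mathbb E\omega\le C$.

Since $(x+y)^2\le2x^2+2y^2$, we may treat the regular and irregular parts of $B'$ separately. For the irregular part, (11) follows from $B'\subseteq A$ and $\sqrt N\tau/\ell\ge c$. Likewise, (11) is immediate when $b$ is below any fixed constant, because $\tau/\ell\ge1/b$. It remains to treat the regular part when $b$ is large compared with $b_0$.

*Comparison of cubes.* Tile $\mathbb R^e$ with cubes $Q$ of side $b$, and put
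$$\mu_Q=\Pr(B',\ \text{regular},\ R\in Q\mid\mathcal G).$$
If $\mu_Q>0$, let $x_Q$ be a value of $R$ of smallest norm in this event. Let $Q^*$ be the cube that the second fact provides near $x_Q$, and put $\mu_Q^*=\Pr(R\in Q^*\mid\mathcal G)$. Each point lies in a bounded number of the cubes $Q^*$, so
$$\sum_Q\mu_Q^*\le C\Pr(A\mid\mathcal G).$$

The part of $Q$ in the slab is covered by at most $C\sqrt n\,\tau b^{e-1}$ cubes of side $b_0$. The cube $Q^*$ contains at least $cb^e$ disjoint cubes of side $b_0$. All these small cubes lie within $\Lambda\sqrt N$ of $x_Q$. Applying Lemma 8 in each coordinate gives
$$\mu_Q\le C(\tau/\ell)\,\omega_Q\,\mu_Q^*,\qquad\omega_Q=\exp(C_2|x_Q|/\sqrt N).$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_Q\mu_Q\Big)^2\le C(\tau/\ell)\Big(\sum_Q\mu_Q^*\Big)\Big(\sum_Q\omega_Q\mu_Q\Big).$$
By the choice of $x_Q$, the last sum is at most $\mathbb E[\omega1_{B'}\mid\mathcal G]$. This proves (11). ∎

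**Step 3: summing over depths.** The variables $\tau$ and $\omega$ depend on disjoint sets of unreserved units. Hence $\mathbb E[\tau^4\omega]\le C/n^2$, and Lemma 7(b) may be applied with $\tau$ and $\omega$ held fixed.

If $q=1$, use Scheme II with $B'=B$. Lemma 7(b) with $\ell=1$ bounds (10) by $C/(n^2\eta)=C\rho_1/n^2$.

If $q\ge2$, put $r=\min(q,3)$ and split $B$ in two. On $B\cap\{\delta\le\eta\}$, Scheme II gives the bound
$$C\eta^{r-2}/n^2\le C/n^2.$$
On $B\cap\{\delta>\eta\}$, use Scheme I, and divide the right side of (10) according to $2^{-j-1}<\delta\le2^{-j}$. This gives the bound
$$\frac C{n^2}\sum_{j\ge0:\ 2^{-j}>\eta}2^{-j(r-2)}\le\frac{C\rho_q}{n^2}.$$
The triangle inequality now gives (9). ∎

### A.5 Proof of Theorem 5(ii)

The coordinates of $\xi$ are independent, with bounded means and with variances bounded above and below. By Berry–Esseen, every axis-parallel cube of side $\ell\ge C/\sqrt n$ in a fixed bounded set has probability at least $c\ell^d$. In particular, $\Pr(A)\ge c$ for $n\ge n_0$.

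**A covariance inequality.** Let $g$ be conditionally unbiased. We may assume that its conditional variance is finite. Given $A$ and the $2k$ outcome totals, $g$ and $H_m$ have the same conditional mean. In the distribution-free model, this follows from the proof of Proposition 4. In the normal and Bernoulli models, it holds because the totals are complete and sufficient given $A$.

For any square-integrable function $\Psi$ of the totals, the Cauchy–Schwarz inequality therefore gives
$$\operatorname{Var}(g\mid A)\ge\{\mathbb E_A[(H_m-\Delta_m)\Psi]\}^2\big/\mathbb E_A\Psi^2. \tag{12}$$

Put $G_l=\sqrt h\,(H_l-\Delta_l)$ for $l=1,\dots,k$. These variables are independent of each other and of $\xi$. They are centred, with variances at least $1/K$ and bounded fourth moments. The variable
$$\Psi_l=(P\xi)_l+\eta G_l/w_l$$
is an affine function of the total of $Z$ over $\mathcal S_l$.

Take $\Psi=\Psi_m$. Then $\mathbb E_A\Psi^2\le C$ and $\mathbb E_A[(H_m-\Delta_m)\Psi]=\operatorname{Var}(G_m)/(w_m\sqrt n)$, so (12) gives $\operatorname{Var}(g\mid A)\ge c/n$. This proves the claim if $q_m\ge3$, or if $\eta$ is bounded below by a constant.

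**The remaining case.** Suppose that $r=q_m\in\{1,2\}$ and that $\eta$ is small. Choose $\lambda$ with $\lambda_m\ne0$ and $\operatorname{codim}F_\lambda=r$, and write $\gamma=\gamma_\lambda(\xi)$. Lemmas 6 and 7(a), together with the cube estimate above, give
$$\Pr\nolimits_A(\gamma\le x)\le Cx^r\quad(x\ge n^{-1/2}),\qquad\Pr\nolimits_A(\gamma\le x)\ge cx^r\quad(Cn^{-1/2}\le x\le1). \tag{13}$$

The variable $\gamma^*=\gamma-\eta\sum_l\lambda_lG_l/w_l$ is a function of the totals. We apply (12) with
$$\Psi=\psi(\gamma^*),\qquad\psi(x)=1/\max(x,\varepsilon),\qquad\varepsilon=C_3\eta,$$
where $C_3$ is a large constant.

*Denominator.* For $x\ge\varepsilon$, conditioning on the $G_l$ and using (13) gives $\Pr_A(\gamma^*\le x)\le Cx^r$. Hence
$$\mathbb E_A\Psi^2=\int_\varepsilon^\infty2x^{-3}\Pr\nolimits_A(\gamma^*\le x)\,dx\le C\int_\varepsilon^\infty x^{-3}\min(1,x^r)\,dx\le C\rho_r. \tag{14}$$

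*Numerator.* Let $G_m'$ be an independent copy of $G_m$, and let $\gamma^{**}$ be $\gamma^*$ with $G_m'$ in place of $G_m$. Since $\psi$ is monotone,
$$|\mathbb E_A[G_m\Psi]|=\tfrac12\,\mathbb E_A\big[\,|G_m-G_m'|\,|\psi(\gamma^*)-\psi(\gamma^{**})|\,\big].$$
By the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c$, independent of $\xi$, on which $|G_m-G_m'|\ge c$ and all of $|G_1|,\dots,|G_k|,|G_m'|$ are at most $C$.

Take $C_3$ large. On this event, if $\gamma\ge2\varepsilon$, then $\gamma^*$ and $\gamma^{**}$ lie in $[\gamma/2,3\gamma/2]$ and differ by at least $c\eta$. Their values under $\psi$ then differ by at least $c\eta/\gamma^2$. Therefore
$$|\mathbb E_A[(H_m-\Delta_m)\Psi]|\ge\frac{c\eta}{\sqrt h}\,\mathbb E_A\big[\gamma^{-2}1\{\gamma\ge2\varepsilon\}\big].$$

By (13), there is a constant $\kappa>1$ such that $\Pr_A(x/\kappa<\gamma\le x)\ge cx^r$ whenever $Cn^{-1/2}\le x\le1$. Summing over the values $x=2\varepsilon\kappa^j\le1$ with $j\ge1$ shows that the last expectation is at least $c\rho_r$. Since $\eta/\sqrt h=n^{-1/2}$,
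$$|\mathbb E_A[(H_m-\Delta_m)\Psi]|\ge c\rho_r/\sqrt n. \tag{15}$$

Substituting (14) and (15) into (12) gives $\operatorname{Var}(g\mid A)\ge c\rho_r/n$. ∎
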